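# Learning to Diversify for Every Submodular Utility from Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender can learn to diversify from the sets of documents its users read. Existing guarantees for this feedback assume that utility is linear in known features. We determine what is possible without that assumption. Documents contain at most $w$ out of $m$ words, utility is an arbitrary monotone submodular function of the words covered, and the corpus changes adversarially. Let

$$\rho=\max\{m^{1/4},\ \min\{w,\ m^{1/3}\}\}.$$

We give polynomial-time online algorithms that never observe a utility value. For all such utilities at once, they collect a $1/\rho$ fraction of the utility of the user's feedback, up to logarithmic factors and a start-up cost. With $\alpha$-informative feedback, this is an $\alpha/\rho$ fraction of the optimum. We prove that this fraction is optimal up to logarithmic factors for every document length and every $\alpha\ge1/\rho$. Moreover, no model of polynomial size beats $1/\rho$, however it is trained.

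**Keywords:** Online Learning, Diversified Retrieval, Submodularity, Coactive Learning

## 1. INTRODUCTION

A diversified ranking should avoid telling the reader the same thing twice, but the system rarely knows what the reader regards as the same thing. Consider three articles that mention "bailout", "eurozone" and "sovereign debt". A model that adds up the weights of the words covered sees three contributions. One reader may agree, while another sees a single story. Such redundancy between features is part of what has to be learned.

Raman, Shivaswamy and Joachims [17] proposed learning diversity from the documents a user reads, in place of expert annotations. Their guarantees apply to utilities that are linear in a given list of submodular features. Their simulated users, however, value the coverage of hidden topics, which need not have this form. This raises two questions. What can implicit feedback achieve if all we know is that the utility has diminishing returns? How much more could expert supervision achieve?

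In this paper we answer both, up to logarithmic factors and in the worst case over the number of results shown. The feedback quality $\alpha$ is the share of the possible improvement that the user supplies.

| Words per document | Best fraction with $\alpha$-informative feedback | Limit for any polynomial-size model |
|---|---|---|
| $w\le m^{1/4}$ | $\alpha\, m^{-1/4}$ | $m^{-1/4}$ |
| $m^{1/4}\le w\le m^{1/3}$ | $\alpha/w$ | $1/w$ |
| $w\ge m^{1/3}$ | $\alpha\, m^{-1/3}$ | $m^{-1/3}$ |

Thus feedback of constant quality is as good as full supervision in the worst case. Weak feedback has a permanent cost. This differs from linear models with exact inference, where $\alpha$ affects only the speed of learning.

Our algorithms do not estimate the utility. They label each word according to how the current selection overlaps their own earlier selections. They then ensure that, under every label, they cover each word about as often as the user does. We show that these simple counts control every monotone submodular function.

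## 2. RELATED WORK

Coactive learning was introduced by Shivaswamy and Joachims [18] and applied to diversification in [17]. For linear utilities and exact optimization, optimal regret is now achievable in polynomial time [12]. Submodular bandit algorithms obtain constant approximation factors, but they use cardinal feedback and either a linear model [20] or a regression oracle [10]. De and Chakrabarti [6] fit neural submodular functions to pairs of candidate sets and chosen subsets.

Matching a demonstrator under every reward in a class is the goal of apprenticeship learning [19, 13]. Those bounds grow with the number of features or the logarithm of the class size. They are not useful for the class of all submodular functions, whose metric entropy is superpolynomial [2].

For general monotone submodular functions, the published results we know concern approximating values or predicting comparisons. They give factors $\tilde O(\sqrt m)$ and lower bounds $\tilde\Omega(m^{1/3})$ [11, 2, 1, 3]. Our factor for selecting sets is smaller than the former for all documents, and smaller than the latter for short ones. Balkanski, Rubinstein and Singer [4] find an exponent $1/4$ for maximizing over one fixed ground set from passively sampled values. That is a different obstacle, since on a fixed ground set one optimal demonstration solves the problem.

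We borrow two techniques. The weighted counts and the inner no-regret loop of Section 5 follow work on unbiased prediction and multicalibration [16, 9]. Lemma 5 is a polymatroid version of the construction of Balcan and Harvey [2], and for long documents and $\alpha=1$ our lower bound is essentially theirs. The main new ingredients are the labels, Lemmas 2, 3 and 6, and the argument for weak feedback in Theorem 8.

## 3. LEARNING PROBLEM AND MODEL

In round $t=1,\dots,T$, the learner receives a finite corpus $x_t$ and presents a set $y_t\subseteq x_t$ of at most $k$ documents. As in [17], we identify a ranking with its top $k$ results. The user returns a **feedback set** $\bar y_t\subseteq x_t$, also of size at most $k$. Corpora and feedback may depend on everything presented so far. The horizon $T$ is known.

The user has a fixed, unknown utility $U$. Let $U_t^*$ be the largest utility of a set of at most $k$ documents in $x_t$. Following [18, 17], the feedback is **$\alpha$-informative** with slack $\xi_t$ if

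$$U(\bar y_t)-U(y_t)\ge\alpha\,(U_t^*-U(y_t))-\xi_t. \tag{1}$$

It is **strictly** $\alpha$-informative if $\xi_t=0$. The learner is not told $\alpha\in(0,1]$. We measure the fraction of $\sum_tU_t^*$ that it collects.

## 4. MODELING RELEVANCE AND DIVERSITY

Let $V$ be a vocabulary of $m\ge2$ words. A document is a set of at most $w$ words, and documents need never repeat. Write $\phi(y)=\bigcup_{d\in y}d$, which is the boolean MAX feature map of [17]. We assume only that

$$U(y)=f(\phi(y)),$$

where $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. The boolean MAX model of [17] is the case of additive $f$. Taking $w=1$ gives every monotone submodular utility on a collection of $m$ documents.

Write $f(S\mid Z)=f(S\cup Z)-f(Z)$. For $q\in\mathbb R_{\ge0}^V$, let $R(q)$ contain each word $b$ independently with probability $1-e^{-q(b)}$, and put $F(q)=\mathbf E f(R(q))$. We use four standard facts, which also apply to $f(\cdot\mid Z)$.

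**(F1)** If a random set $S$ contains each word of $B$ with probability at least $\delta$, then $\mathbf Ef(S)\ge\delta f(B)$. Indeed, $f(S)\ge\sum_{b_i\in S}f(b_i\mid b_1,\dots,b_{i-1})$ for any ordering of $B$.

**(F2)** The map $z\mapsto F(zq)$ is concave, because its derivative $\sum_bq(b)\,\mathbf Ef(b\mid R(zq))$ is nonincreasing. Hence $\sum_bq(b)\,\mathbf Ef(b\mid R(q))\le F(q)$.

**(F3)** If $\|q\|_1\le1$, then $\sum_bq(b)f(b)\le eF(q)$, because $\Pr[R(q)=\{b\}]\ge q(b)/e$.

**(F4)** Suppose each of $k$ independent draws yields word $b$ with probability $q(b)/k$, and otherwise nothing. The resulting set has expected value at least $F(q)$. Indeed, the expected value is concave in the number of draws, and a Poisson number of draws with mean $k$ yields $R(q)$.

## 5. ONLINE LEARNING ALGORITHMS

Section 5.1 describes the bookkeeping shared by our two algorithms. Sections 5.2 and 5.3 treat short and long documents, and Section 5.4 analyzes both. Put $L=\lceil\log_2(mT)\rceil+1$. Set $\sigma=\rho$ if $w\le m^{1/3}$, and $\sigma=1$ otherwise. In either case,

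$$\rho^3\sigma\ge m. \tag{2}$$

### 5.1 Labels and Weights

In each round $s$, and for each **class** $j\in\{-L,\dots,L\}$, the learner stores a **record** $u_s^j\in[0,1/\sigma]^V$ with $\|u_s^j\|_1\le2^j$. In round $t$, the **level** of word $b$ in class $j$ is

$$\Big\lfloor\log_2\Big(1+\sum_{s<t}u_s^j(b)\Big)\Big\rfloor\in\{0,\dots,L-1\}.$$

Whenever a class $j$ and a level $\ell$ are fixed, we abbreviate

$$K=2^j,\qquad\mu=2^\ell,\qquad\theta=K/(\rho\sigma),\qquad u_s=u_s^j.$$

Algorithm 1 labels all words, given the earlier records and a vector $v\in[0,1/\sigma]^V$.

> **Algorithm 1** Label($v$)
>
> For $j=L$ down to $-L$, and for each level $\ell$:
> 1. Let $S$ be the unlabeled words of level $\ell$ in class $j$.
> 2. If $\sum_{b\in S}v(b)<K/(2L)$, skip this pair. Otherwise $S$ forms **group** $(j,\ell)$.
> 3. Call an earlier round $s$ **close** if $\sum_{b\in S}v(b)u_s(b)>\theta$, and **far** otherwise.
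> 4. Label $b\in S$ with $(j,\ell,\text{spread})$ if $\sum_{s\text{ far}}u_s(b)\ge\mu/4$, and with $(j,\ell,\text{clustered})$ otherwise.
>
> Give all remaining words the label "rest".

By induction, the unlabeled words have $v$-mass at most $2^j$ when class $j$ is reached. The words labeled "rest" have mass at most $2^{-L-1}<1/T$.

Call a vector $c$ **routable** for $(j,\ell)$ in round $t$ if there is a flow $\pi\ge0$ with

$$c(b)=\sum_{s<t}\pi(b,s),\qquad\pi(b,s)\le\frac{4u_s(b)}\mu,\qquad\sum_b\pi(b,s)\le\frac{4\theta}\mu. \tag{3}$$

The restriction of $v$ to the words labeled $(j,\ell,\text{spread})$ is routable. For these words and for far rounds $s$, take

$$\pi(b,s)=\frac{v(b)u_s(b)}{\sum_{s'\text{ far}}u_{s'}(b)}\le\frac{4v(b)u_s(b)}\mu. \tag{4}$$

Each round ends with a labeled vector $v_t$, a set $B_t$ of feedback words, and a **credit** $c_t(b,\tau)\in[0,1]$ for each word $b$ and label $\tau$. Let $z_t(b,\tau)$ indicate that $b\in B_t$ and that $b$ has label $\tau$. Let $C=O(L^2)$ be twice the number of labels. The learner keeps weights, initially $1$, and updates them by

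$$W(b,\tau)\leftarrow W(b,\tau)\Big(1+\tfrac12\big(z_t(b,\tau)/C-c_t(b,\tau)\big)\Big). \tag{5}$$

We write $\Phi$ for the sum of all weights.

### 5.2 Short Documents

Suppose $w\le m^{1/3}$, so that $w\le\rho=\sigma$. A **forecast** is a vector $p\ge0$ on $x_t$ with total mass $k$. It gives word $b$ the mass $P(b)=\sum_{d\ni b}p(d)$. Call $b$ **heavy** if $P(b)>1/\rho$, and **light** otherwise.

Let $v_p$ equal $P$ on light words and zero elsewhere, and let $\tau_p(b)$ be the label of $b$ under Label($v_p$). The gain of a document is

$$G_p(d)=\sum_{b\in d,\ b\text{ light}}W(b,\tau_p(b))\in[0,\Phi].$$

> **Algorithm 2** One round, short documents
>
> 1. Run Hedge over the documents of $x_t$ for $M=1+\lceil k^2T^2\ln|x_t|\rceil$ steps. In step $i$, let $p^i$ be $k$ times its distribution, and give it the gains $G_{p^i}/\Phi$.
> 2. Choose $i$ uniformly, and present $k$ independent draws from $p^i/k$.
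> 3. Receive $\bar y_t$. Then choose a fresh uniform index $i'$ and set $p_t=p^{i'}$.
> 4. Set $v_t=v_{p_t}$. Let $B_t$ be the words of $\phi(\bar y_t)$ that are light for $p_t$.
> 5. Credit each word $b$ with $v_t(b)$ under its label. Let $u_t^j$ be $v_t$ restricted to the words labeled in class $j$. Apply (5).

Hedge has regret at most $\sqrt{M\ln|x_t|}$ against any gains in $[0,1]$ [5, Theorem 2.2]. Summing over the documents of any possible $\bar y_t$ gives

$$\frac1M\sum_{i=1}^M\Big(\sum_{d\in\bar y_t}G_{p^i}(d)-\langle G_{p^i},p^i\rangle\Big)\le\frac\Phi T.$$

The increase of $\Phi$ in (5) is at most half the bracketed term for $i'$. Since $i'$ is drawn after the feedback, $\Phi$ grows in expectation by a factor of at most $1+1/(2T)$ per round.

Let $\operatorname{val}(p)$ be the expected utility of $k$ draws from $p/k$, so that $\mathbf E\operatorname{val}(p_t)=\mathbf EU(y_t)$. We have

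$$f(\text{heavy words of }p)\le2\rho\operatorname{val}(p),\qquad F(v_p/\rho)\le\operatorname{val}(p). \tag{6}$$

The first bound follows from (F1), since each heavy word is covered with probability at least $1-e^{-1/\rho}\ge1/(2\rho)$. For the second, keep at most one word from each drawn document, choosing each of its words with probability $1/\rho$. This is possible because $w\le\rho$. Then apply (F4) to $P/\rho$.

### 5.3 Long Documents

Suppose $w>m^{1/3}$, so that $\sigma=1$. For a label $\tau=(j,\ell,\cdot)$, let $\mathcal Q_\tau$ consist of the vectors $c\in[0,1]^V$ that have mass at most $K$ and are supported on words of level $\ell$ in class $j$. If $\tau$ is a spread label, we also require $c$ to be routable. Define

$$\operatorname{score}_\tau(y)=\max_{c\in\mathcal Q_\tau}\sum_{b\in\phi(y)}W(b,\tau)\,c(b).$$

The set $\mathcal Q_\tau$ is the set of feasible supplies in a capacitated network whose sources are words. For a spread label, words send flow through earlier rounds, with the capacities in (3), and then through one arc of capacity $K$. For a clustered label, they feed that arc directly.

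Such supplies form a polymatroid, whose rank function $\operatorname{rk}(S)$ is the maximum flow out of $S$ [14]. By the polymatroid greedy theorem [7],

$$\operatorname{score}_\tau(y)=\int_0^\infty\operatorname{rk}(\{b\in\phi(y):W(b,\tau)>z\})\,dz.$$

So the score is efficiently computable, monotone and submodular in $y$. Greedy selection of $k$ documents attains at least $1-1/e>1/2$ of its maximum [15].

> **Algorithm 3** One round, long documents
>
> 1. Maximize each $\operatorname{score}_\tau$ greedily. Let $y_t$ and $\tau=(j,\ell,\cdot)$ give the largest score, attained by a vector $c$ supported on $\phi(y_t)$.
> 2. Present $y_t$ and receive $\bar y_t$.
> 3. Set $B_t=\phi(\bar y_t)$ and $v_t=\mathbf 1_{B_t}$, and run Label($v_t$).
> 4. Set $u_t^j=c_t(\cdot,\tau)=c$. All other records and credits are zero. Apply (5).

No word of $B_t$ is labeled "rest", since that label has mass below $1$. For every other label $\tau'$, the indicator of the words of $B_t$ with label $\tau'$ lies in $\mathcal Q_{\tau'}$. Their weight is therefore at most twice the selected score. Summing over labels gives $\sum Wz_t\le C\sum Wc_t$, so $\Phi$ never increases.

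### 5.4 Performance Guarantee

Both algorithms use a number of arithmetic operations polynomial in $m$, $k$, $T$ and $|x_t|$. The next theorem makes no assumption on how the feedback is chosen.

**THEOREM 1.** *Run Algorithm 2 if $w\le m^{1/3}$, and Algorithm 3 otherwise. For all corpora, all feedback, and every monotone submodular $f$ with $f(\emptyset)=0$,*

$$\mathbf E\sum_{t=1}^TU(\bar y_t)\le O(\rho L^9)\ \mathbf E\sum_{t=1}^TU(y_t)+O(L^5)\sum_{b\in V}f(b).$$

PROOF. Let $\Delta=\ln(1+\Phi)$ at the end of the run. By the preceding sections and Jensen's inequality, $\mathbf E\Delta=O(L)$. For Algorithm 3, $\Delta=O(L)$ always. We now fix a run. Until the last step, expectations refer only to auxiliary random sets.

*Counts.* Put $N(b,\tau)=\sum_tz_t(b,\tau)$ and $c(b,\tau)=\sum_tc_t(b,\tau)$. On $[0,1]^2$ we have $\ln(1+(a-c)/2)\ge a/3-c$, by concavity and a check of the four corners. Each final weight is at most $\Phi$, so (5) gives

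$$N(b,\tau)\le3C\,(c(b,\tau)+\Delta). \tag{7}$$

Credit under a label $(j,\ell,\cdot)$ is added to the record of class $j$, and it is given only while the word has level $\ell$. Hence

$$c(b,(j,\ell,\cdot))\le\mu+1\le2\mu. \tag{8}$$

Fix $(j,\ell)$. Let $\hat v_t$ be $v_t$ restricted to group $(j,\ell)$, or zero if that group does not form. Then

$$\sum_t\hat v_t(b)\le A\mu\quad\text{for all }b,\qquad\text{where }A=O(L^3). \tag{9}$$

This follows from (8) for Algorithm 2, and from (7) and (8) for Algorithm 3.

*Values of the records.* Let $R_s=R(v_s/\rho)$ for Algorithm 2, and $R_s=\phi(y_s)$ for Algorithm 3. Put $r_s=\mathbf Ef(R_s)$, $g_s(b)=\mathbf Ef(b\mid R_s)$ and $r=\sum_sr_s$. Then

$$F(u_s/\rho)\le r_s,\qquad\langle u_s,g_s\rangle\le\rho\,r_s. \tag{10}$$

For Algorithm 2, this follows from $u_s\le v_s$ and (F2). For Algorithm 3, the support of $u_s$ lies in $R_s$, where $g_s$ vanishes.

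*Certificates.* A **certificate** for a label $\tau$ consists of numbers $a_t,h(b)\ge0$ such that

$$f(B)\le a_t+\sum_{b\in B}h(b)$$

for every round $t$ and every set $B$ of words labeled $\tau$ in that round. Its **cost** is $\sum_ta_t+\sum_bc(b,\tau)h(b)$. Because $h$ does not depend on $t$, inequality (7) will transfer this cost to the user's feedback.

**LEMMA 2.** *For $\ell\ge1$, the label $(j,\ell,\mathrm{clustered})$ has a certificate of cost $O(A\rho r)$.*

*Proof.* Let $B$ consist of words with this label in round $t$. Each $b\in B$ has $\sum_{s<t}u_s(b)\ge\mu-1\ge\mu/2$, and at least $\mu/4$ of this comes from close rounds.

Open each close round independently with probability $1/(\sigma\mu)$. Attach $b$ to each open round $s$ independently with probability $\sigma u_s(b)$. Then $b$ is attached to some round with probability at least $1-e^{-1/4}>1/5$. The set of attached words has value at most

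$$\sum_{s\text{ open}}f(R_s)+\sum_{(b,s)\text{ attached}}f(b\mid R_s).$$

By (F1), we obtain a certificate with

$$a_t=\frac5{\sigma\mu}\sum_{s\text{ close in round }t}r_s,\qquad h(b)=\frac5\mu\sum_su_s(b)g_s(b).$$

By (9), $\sum_t\langle\hat v_t,u_s\rangle\le A\mu K$. So each $s$ is close in at most $A\mu K/\theta=A\mu\rho\sigma$ rounds, and $\sum_ta_t\le5A\rho r$. By (8) and (10), the rest of the cost is at most $10\rho r$. □

**LEMMA 3.** *The label $\tau=(j,\ell,\mathrm{spread})$ has a certificate of cost $O(AL^2\rho r)$.*

*Proof.* We construct one inexpensive random set that makes the credited words nearly redundant. Let $\pi_t$ be the flow that routes $c_t(\cdot,\tau)$, and put $q_t=c_t(\cdot,\tau)/\rho$. First,

$$\sum_{t,b,s}\pi_t(b,s)\,g_s(b)\le8\rho r. \tag{11}$$

For Algorithm 2, (4) and (8) give $\sum_t\pi_t(b,s)\le8u_s(b)$, and (10) applies. For Algorithm 3, every term is zero.

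Let $\gamma=4\theta/(\mu\rho)$. Give each round $s$ an independent Poisson process of rate one on $[0,\gamma]$. Let $Z$ be the union of independent samples of $R_s$ over the rounds whose process is nonempty. Then $\mathbf Ef(Z)\le\gamma r$.

Fix $t$ and $z\in(0,1]$. For each $s$, assign to the words $b$ disjoint subintervals of $[0,\gamma]$ of lengths $z\pi_t(b,s)/\rho$. They fit by (3). Let $X$ be the set of words that have a Poisson point in one of their intervals. Then $X$ is distributed as $R(zq_t)$, and

$$\mathbf Ef(X\mid Z)\le\frac z\rho\sum_{b,s}\pi_t(b,s)\,g_s(b). \tag{12}$$

We use this coupling at successively halved intensities. Let $Z^1,\dots,Z^L$ be independent copies of $Z$, and let $Z_i=Z^1\cup\dots\cup Z^i$, with $Z_0=\emptyset$. Taking $R(zq_t)$ independent of $Z_i$, define

$$\psi_{t,i}(z)=\mathbf Ef(R(zq_t)\mid Z_i),\qquad H_i=2^i\sum_t\psi_{t,i}(2^{-i}).$$

By (10), $H_0\le r$. Now set $z=2^{-i}$, couple $X$ to $Z^{i+1}$ as above, and let $S$ be an independent copy of $R(zq_t/2)$. Monotonicity and submodularity give

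$$f(S\mid Z_{i+1})\le f(X\mid Z^{i+1})+f(S\mid X\cup Z_i).$$

The sets $S$, $X$ and $Z_i$ are independent. So the last term has expectation $\psi_{t,i}(3z/2)-\psi_{t,i}(z)$, which is at most $\psi_{t,i}(z)/2$ by (F2). Sum over $t$, multiply by $2^{i+1}$, and use (11) and (12). This gives $H_{i+1}\le H_i+16r$, and hence $H_L\le(1+16L)r$.

Set $h(b)=\mathbf Ef(b\mid Z_L)$. Set $a_t=\mathbf Ef(Z_L)\le L\gamma r$ if group $(j,\ell)$ forms in round $t$, and $a_t=0$ otherwise. This is a certificate. Since $\|2^{-L}q_t\|_1\le1$, (F3) gives

$$\sum_bc(b,\tau)h(b)=\rho\sum_t\langle q_t,h\rangle\le e\rho H_L=O(L\rho r).$$

A group has mass at least $K/(2L)$, so by (9) it forms in at most $2LAm\mu/K$ rounds. By (2),

$$\sum_ta_t\le\frac{2LAm\mu}K\cdot\frac{4LK}{\mu\rho^2\sigma}\,r\le8AL^2\rho r.\qquad\square$$

*Completing the proof.* Let $B_t^\tau$ be the words of $B_t$ labeled $\tau$. By subadditivity, a certificate remains valid when $h(b)$ is replaced by $\min\{h(b),f(b)\}$. For a label with $\ell\ge1$, inequality (7) and the two lemmas therefore give

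$$\sum_tf(B_t^\tau)\le O(CAL^2\rho r)+3C\Delta\sum_bf(b).$$

For a label with $\ell=0$, and for "rest", each word has total credit at most $2$. In these cases (7) bounds the sum by $3C(2+\Delta)\sum_bf(b)$. Adding over the $O(L^2)$ labels,

$$\sum_tf(B_t)\le O(L^9\rho r)+O(L^4)(2+\Delta)\sum_bf(b).$$

For Algorithm 3, $f(B_t)=U(\bar y_t)$ and $r_t=U(y_t)$. For Algorithm 2, (6) gives $U(\bar y_t)\le f(B_t)+2\rho\operatorname{val}(p_t)$ and $r_t\le\operatorname{val}(p_t)$. Taking expectations over the run proves the theorem. □

Condition (1) implies $U(\bar y_t)\ge\alpha U_t^*-\xi_t$, which yields the following.

**COROLLARY 4.** *With $\alpha$-informative feedback,*

$$\mathbf E\sum_t(\alpha U_t^*-\xi_t)\le O(\rho L^9)\ \mathbf E\sum_tU(y_t)+O(L^5)\sum_bf(b).$$

The same bound holds if (1) is true only in expectation. The start-up term depends only polylogarithmically on $T$, and neither term depends on the number of documents.

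## 6. LOWER BOUNDS

We now show that neither $\rho$ nor $\alpha$ can be removed from Corollary 4. The results allow unlimited computation.

### 6.1 Construction Setup

Fix integers $Q\ge m$ and $8\le n\le m$, and let $\lambda=\lceil3\log_2Q\rceil$. Consider an array of cells with $n$ rows and $n^2$ columns. A **transversal** chooses one cell in each row.

Put $\eta=\lambda+11$. There is a list of $2^\lambda$ transversals in which

$$\text{any }s\le2n\text{ transversals occupy at least }(n-\eta)s\text{ cells}. \tag{13}$$

To see this, choose them uniformly at random. Among $s$ given transversals, each choice repeats an earlier cell with conditional probability at most $2/n$. So $\eta s$ repeats have probability at most $\binom{ns}{\eta s}(2/n)^{\eta s}\le(2e/\eta)^{\eta s}\le2^{-\eta s}$. The union bound gives $\sum_{s\ge1}2^{(\lambda-\eta)s}<1$.

Give each cell its own words, and a monotone submodular function on them that vanishes on $\emptyset$ and is at most $\Gamma$. Let $f_0$ be the sum of these functions. For each transversal $j$ in the list, let $A_j$ be any set of words from its cells.

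**LEMMA 5.** *Let $\beta_0=(\Gamma+2)\eta$. There is a monotone submodular $f\le n$ with $f(\emptyset)=0$ such that, for all $j$:*

1. *$f(S)\le\beta_0+f_0(S\mid A_j)$ for every $S$;*
2. *$f(B)=n$ if $B$ has one word $b$ in each cell of transversal $j$, each with $f_0(b\mid A_j)\ge1$.*

PROOF. Write $A_I=\bigcup_{j\in I}A_j$, and define

$$\Psi(S,I)=f_0(S\cup A_I)-\sum_{j\in I}f_0(A_j)+\beta_0|I|,\qquad f(S)=\min\Big\{n,\ \min_{|I|\le n}\Psi(S,I)\Big\}.$$

Each repeat of a cell contributes at most $\Gamma$ to $\sum_{j\in I}f_0(A_j)-f_0(A_I)$. By (13),

$$\Psi(S,I)\ge2\eta|I|+f_0(S\mid A_I)\qquad\text{for }|I|\le2n. \tag{14}$$

Thus $f(\emptyset)=0$. The function $f$ is monotone, and taking $I=\{j\}$ proves part 1.

If $f(S)=n$ or $f(S')=n$, the submodular inequality for $S,S'$ follows from monotonicity. Otherwise, let $I$ and $I'$ attain their minima. Since $f_0$ is monotone and submodular,

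$$f(S)+f(S')\ge\Psi(S\cup S',I\cup I')+\Psi(S\cap S',I\cap I').$$

The second term is at least $f(S\cap S')$. The first is at least $f(S\cup S')$, by definition if $|I\cup I'|\le n$ and by (14) otherwise.

For part 2, apply (13) to $I\cup\{j\}$. At most $2\eta|I|$ cells of transversal $j$ are used by other members of $I$. So $f_0(B\mid A_I)\ge n-2\eta|I|$, and (14) gives $\Psi(B,I)\ge n$. □

The next lemma lets a valuable word hide among many others in one cell, although the whole cell has only polylogarithmic value.

**LEMMA 6.** *A set $D$ of $n$ words has subsets $D_1,\dots,D_Q$ of size at least $n/4$ with the following property. For every choice of $b_j\in D_j$, there is a monotone submodular $g$ on $D$ with $g(\emptyset)=0$ and $g(D)=O(\lambda^5)$ such that $g(b_j\mid D_j\setminus\{b_j\})\ge1$ for all $j$.*

PROOF. Let $\nu=\lambda^2+1$. Assign vectors in $\mathbb F_2^\nu$ to the words so that every set of at most $\lambda+1$ words is linearly independent. This can be done greedily, since each new vector must avoid at most $n^\lambda<2^\nu$ sums.

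Let each $D_j$ be the set of words in the kernel of an independent random linear functional, conditioned on $|D_j|\ge n/4$. By Chebyshev's inequality, the condition has probability at least $1-4/n\ge1/2$. A given set of $\lambda+1$ words therefore lies in $D_j$ with probability at most $2^{-\lambda}\le Q^{-3}$. It lies in $\lambda$ or more of the $D_j$ with probability at most $Q^{-2\lambda}$. There are at most $Q^{\lambda+1}$ such sets, so we can fix the $D_j$ so that this happens for none.

Let $\operatorname{cl}S$ be the set of words in the span of $S$. Each $D_j$ is closed. For a closed set $X$, define

$$E(X)=\{b_j:\ b_j\in X\subseteq D_j\}.$$

Then $|E(X)|\le\lambda$. This is immediate if $|X|\le\lambda$, and otherwise it follows from the choice of the $D_j$. Also, for closed sets $X\subseteq X'$,

$$E(X')\cap X\subseteq E(X). \tag{15}$$

Define

$$g(S)=\sum_{i=0}^{\operatorname{rank}S-1}2\lambda(\nu-i)+|S\cap E(\operatorname{cl}S)|.$$

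Clearly $g(\emptyset)=0$ and $g(D)=O(\lambda^5)$. Let $b\notin S$. If $b\in\operatorname{cl}S$, then $g(b\mid S)$ is the indicator of $b\in E(\operatorname{cl}S)$. Otherwise, $g(b\mid S)$ is within $\lambda$ of $2\lambda(\nu-\operatorname{rank}S)$, and so is at least $1$. This proves monotonicity. It also proves the claim about $b_j$, because $b_j\in X\subseteq D_j$ implies $b_j\in E(X)$.

For submodularity, take $S\subseteq S'$ and $b\notin S'$. We check that $g(b\mid S)\ge g(b\mid S')$.

- If $b\in\operatorname{cl}S$, use (15).
- If $b\in\operatorname{cl}S'\setminus\operatorname{cl}S$, then $g(b\mid S)\ge1\ge g(b\mid S')$.
- If $b\notin\operatorname{cl}S'$ and $\operatorname{rank}S<\operatorname{rank}S'$, the leading terms differ by at least $2\lambda$.
- Otherwise $S$ and $S'$ have the same closure $X$, and $b\notin X$. Put $X'=\operatorname{cl}(X\cup\{b\})$. By (15), the difference of the two marginals is $|(S'\setminus S)\cap(E(X)\setminus E(X'))|\ge0$. □

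We combine the two lemmas, choosing $n$ below. If $\rho$ is bounded by a constant, the theorems that follow are trivial, so we may assume $n\ge8$.

**LEMMA 7.** *There are $n=\Theta(\rho)$, $\beta=O(\lambda^6)$, a budget $k$, and corpora $x_1,\dots,x_Q$ that leave $n^3$ words unused, with the following property. There are independent random feasible sets $y_j^\circ\subseteq x_j$, and a utility $U\le n$ depending on them, with $U(y_j^\circ)=n$. Every feasible $y\subseteq x_j$ has $U(y)\le\beta$ unless it **wins**. Winning depends only on $y$ and $y_j^\circ$, and has probability at most $Q^{-2}$ for each fixed $y$.*

PROOF. Use whichever of the following constructions has the larger $n$. Unused transversals have $A_j=\emptyset$.

*One-word documents.* Let $k=n=\lfloor(m/2)^{1/4}\rfloor$, and put a copy of $D$ in every cell. Corpus $x_j$ consists of the copies of $D_j$ in the cells of transversal $j$. The set $y_j^\circ$ takes an independent uniform word from each of these $n$ copies. Let $A_j$ be the other words of $x_j$.

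In each row, give every cell the function of Lemma 6 for that row's choices, and apply Lemma 5. Then $U(y_j^\circ)=n$, and $U(y)\le\beta_0+\Gamma|y\cap y_j^\circ|$ for $y\subseteq x_j$. For fixed $y$, the intersection size is a sum of independent indicators with total mean at most $4$. Hence $\mathbf E\,2^{|y\cap y_j^\circ|}\le e^4<2^6$. Say that $y$ wins if the intersection has size at least $\lambda+6$. This has probability at most $2^{-\lambda}$.

*Long documents.* Let $k=1$ and $n=\min\{w,\lfloor(m/2)^{1/3}\rfloor\}$. Each cell holds one word of value $1$, and the documents are transversals. Give each corpus $Q^2$ transversals of its own, and let $y_j^\circ$ consist of a uniformly random one. Set $A_i=\emptyset$ for the chosen transversals, and let $A_i$ be the whole transversal for the others. By Lemma 5, chosen documents have value $n$ and the others have value at most $\beta_0$. Say that $y$ wins if $y=y_j^\circ$. □

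### 6.2 What does weak feedback cost?

A user can satisfy (1) by improving only an unpredictable part of the utility. Such feedback hides a second part, even one that is additive and worth much more.

**THEOREM 8.** *For all $m$, $w$, $T$ and $\alpha\in[1/\rho,1]$, there is a budget $k$ with the following property. For every learner, there are a utility, a sequence of corpora and a strictly $\alpha$-informative user such that*

$$\mathbf E\sum_tU(y_t)\le\frac\alpha\rho\,L^{O(1)}\sum_tU_t^*.$$

PROOF. Apply Lemma 7 with $Q=mT$, and use $x_t$ in round $t$. We may assume $\beta\le n/4$, since otherwise $\rho/\alpha\le\rho^2\le L^{O(1)}$. Let $\alpha'=\max\{\alpha,(\lambda+1)/n\}=O(\alpha L)$.

If $\alpha'>1/4$, let the user return the optimal set $y_t^\circ$. The choice $y_t$ is independent of $y_t^\circ$, so $\mathbf EU(y_t)\le\beta+1=O(\alpha'\beta)$, while $U_t^*=n$.

Now let $\alpha'\le1/4$. Arrange the $n^3$ unused words in a second $n\times n^2$ array, and choose a uniform transversal $G$ of it. If $f$ is the function from Lemma 7, replace it by

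$$f'(S)=4\alpha'f(S)+|S\cap G|,$$

where $f$ ignores the new words. In the first construction, add all new words to every corpus as one-word documents. In the second, add all transversals of the new array. A feasible set then covers at most $n$ new words, and some feasible set covers $G$. Thus $n\le U_t^*\le2n$.

The user returns $y_t^\circ$ whenever that is strictly $\alpha'$-informative, and an optimal set otherwise. This user is strictly $\alpha$-informative.

Consider an auxiliary run in which the answer is always $y_t^\circ$. There, $y_t$ is independent of $y_t^\circ$ and $G$. The overlap $|\phi(y_t)\cap G|$ has mean at most $1/n$. By independence across rows, it exceeds $\lambda$ with probability at most $e^{1/n}2^{-\lambda-1}\le Q^{-2}$. So, except with probability $2T/Q^2\le2/m^2$, no round has a win or an overlap above $\lambda$.

In that event, every round has $U(y_t)\le4\alpha'\beta+\lambda\le2\alpha'n$. Since $U(y_t^\circ)=4\alpha'n$,

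$$U(y_t^\circ)-U(y_t)\ge2\alpha'n\ge\alpha'(U_t^*-U(y_t)).$$

The real run then coincides with the auxiliary run. Therefore

$$\mathbf EU(y_t)\le4\alpha'\beta+\frac1n+\frac{4n}{m^2}=O(\alpha'\beta).$$

In both cases the expected total utility is $O(\alpha'\beta T)$, while $\sum_tU_t^*\ge nT$. Averaging fixes an outcome of the construction for which the bound holds. □

In these instances, every word has value at most $2U_t^*$. The start-up term of Corollary 4 is therefore negligible for $T\ge m^3$ as $m$ grows, and the upper and lower bounds match up to powers of $L$.

### 6.3 Would supervision help?

A supervised method might use expert labels, exact utility values, or complete knowledge of $f$. We constrain only the size of the model it produces. A **selection rule** is a randomized map from a string of $\Lambda$ bits and a corpus to a feasible set.

**THEOREM 9.** *For all $m$, $w$ and $\Lambda$, there are a budget $k$ and a distribution over corpora with the following property. For every selection rule, there is a utility for which every string of $\Lambda$ bits yields at most a $\log^{O(1)}(m\Lambda+2)/\rho$ fraction of the optimal expected utility.*

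PROOF. Apply Lemma 7 with $Q=m(\Lambda+1)$, and draw a corpus uniformly. Fix the rule's random choices. For a fixed string, the number $X$ of corpora on which the rule wins is a sum of independent indicators with total mean at most $1/Q$. So $\mathbf E2^X\le2$. By Jensen's inequality, the maximum of $X$ over all strings has expectation at most $\Lambda+1$.

Now average over the rule's random choices. For some outcome of the construction, every string wins with probability at most $(\Lambda+1)/Q=1/m$. Its expected utility is at most $\beta+n/m\le\beta+1$, while the optimum is $n$. □

## 7. CONCLUSIONS

We determined the fraction of the optimal utility that implicit feedback can secure when nothing is known beyond monotonicity and diminishing returns. Up to logarithmic factors, it is $\alpha/\rho$, where $\rho$ rises from $m^{1/4}$ to $m^{1/3}$ with the document length. Polynomial-time algorithms attain it for all utilities at once without observing a value. For constant $\alpha$, no supervised model of polynomial size does better.

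The bounds are tight in the worst case over the budget $k$, and we have not optimized the logarithms. The optimal fraction for each fixed $k$, and for $\alpha<1/\rho$, remains open.
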